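\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}

\theoremstyle{definition}
\newtheorem{proposition}{Proposition}[subsection]
\newtheorem{definition}{Definition}[subsection]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\M}{\mathcal M}
\newcommand{\K}{\mathcal K}
\newcommand{\E}{\mathsf E}
\newcommand{\Pb}{\mathsf P}
\newcommand{\MI}{\mathsf I}
\newcommand{\RSS}{\mathrm{RSS}}

\title{\bf The Optimal Separation Constant for Simultaneous\\ Feature Selection and Outlier Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
In sparse regression with \textit{mean-shift outliers}, Insolia, Kenney, Chiaromonte and Felici showed that $L_0$-constrained least squares has the \textit{robustly strong oracle property} when the degree of separation is at least $c\sigma^2\log\max(n,p)/n$ with $c>36$. We show that the smallest constant that suffices for all designs and dimensions is $8$. For every $c>8$, an explicit estimator based on pairwise comparisons recovers the active features and the outliers with probability tending to one. For every $c<8$, there are designs on which all estimators fail. We also obtain the exact worst-case error exponent for $8<c\le16$, and we allow the outliers to be separated at the level $\log n$, however large $p$ is. A new estimator is needed, because constrained least squares can fail at $c=9$.
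\end{abstract}

\section{Introduction}

A regression with many features and some contaminated cases poses two selection problems, one over columns and one over rows. The \textit{Mean-Shift Outlier Model} (MSOM) merges them by giving each case its own indicator column \citep{she2011}. \citet{insolia2020} formulated the resulting \textit{simultaneous feature selection and outlier detection} (SFSOD) problem as a \textit{Mixed-Integer Quadratic Program} (MIQP). Their main theorem states that the MIQP reproduces the oracle fit, with probability tending to one, if the degree of separation is at least $c\sigma^2\log\max(n,p)/n$ for some $c>36$. Their necessary condition has the same order but unspecified constants. It is therefore open how much separation is needed, and whether the MIQP is the right estimator when separation is scarce.

We answer both questions in the generality of that theorem, with no assumption on the design beyond separation. Our main result, Proposition~\ref{p:main}, replaces $36$ by $8$. No estimator can lower this constant, which is already necessary with $\sqrt p$ active features. The result also lets features and outliers have different separation levels, $8\log p$ and $8\log n$. This matters when $p$ grows exponentially with $n$, because the earlier condition then requires mean shifts of polynomial size. Finally, we show that the worst-case constant of the MIQP lies between $9$ and $6+4\sqrt2\approx11.66$, so the MIQP is not optimal.

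Section~\ref{s:back} fixes notation and reviews related results. Section~\ref{s:prop} describes the estimator and states its guarantees, and Section~\ref{s:final} lists what remains open. The Supplementary Material contains the proofs.

\section{Background}\label{s:back}

We observe $y=X\beta+\phi+\varepsilon=A\theta+\varepsilon$, where $X\in\mathbb R^{n\times p}$ is fixed, $A=[X,I_n]$, $\theta=(\beta^T,\phi^T)^T$ and $\varepsilon\sim N(0,\sigma^2I_n)$. The support $S$ of $\theta$ consists of $p_0<p$ features and $n_0<n$ cases. As in the theorem of \citet{insolia2020}, the numbers $p_0$ and $n_0$ are given. Let $\F$ be the family of all \textit{models}, that is, sets of $p_0$ features and $n_0$ cases. For a set $T$ of columns of $A$, write $V_T$ for their span, $P_T$ for the orthogonal projection onto $V_T$, $P_T^\perp=I_n-P_T$ and $\RSS_T=\norm{P_T^\perp y}^2$.

The \textit{robust oracle estimator} $\hat\theta_0$ is the least squares fit on $S$. An estimator has the \textit{robustly strong oracle property} if it equals $\hat\theta_0$ with probability tending to one. The MIQP minimizes $\RSS_T$ over $\F$. Its analysis uses the degree of separation
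\[
\Delta_\theta=\min_{T}\frac{\norm{P_T^\perp A\theta}^2}{n\,|S\setminus T|},
\]
where $T\ne S$ ranges over sets with at most $p_0$ features and at most $n_0$ cases.

Without outliers, this quantity and the constant $36$ come from \citet{shen2013}. Later work on best subset selection controls near-optimal subsets \citep{guo2020}, refines the sufficient condition through entropy integrals \citep{roy2023}, and proves minimax optimality under dependent Gaussian designs \citep{wainwright2009,gao2025}. These results hold up to constants. Sharp constants are available in special settings, notably the sequence model, where the boundary for $s$ signals among $p$ is $\sigma(\sqrt{2\log p}+\sqrt{2\log s})$ \citep{butucea2018}. We know of no earlier determination of the optimal constant for $\Delta_\theta$, with or without outliers.

The closest procedure to ours is KL-BSS \citep{gao2023}. It compares two supports by projecting out their common columns and fitting the others under a beta-min constraint. We borrow this pairwise scheme. We constrain the fit by separation instead, and we add a term that monitors the common columns.

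\section{Proposed methodology}\label{s:prop}

Fix weights $\ell_\beta\ge\log p$ and $\ell_\phi\ge\log n$, and put $\ell_*=\min(\ell_\beta,\ell_\phi)$. A set $J$ of $k_\beta$ features and $k_\phi$ cases has weight $\ell(J)=k_\beta\ell_\beta+k_\phi\ell_\phi$. Note that $\ell(T\setminus T')=\ell(T'\setminus T)$ for $T,T'\in\F$.

\subsection{Pairwise formulation}

\begin{definition}[Separated means]
For $T\in\F$ and $\lambda>0$, let
\[
\M_T(\lambda)=\bigl\{\nu\in V_T:\ \norm{P_{T'}^\perp\nu}^2\ge\lambda\,\ell(T\setminus T')\ \text{ for all }T'\in\F\bigr\}.
\]
The class $\Theta(c)$ consists of all $\theta$ with support $S\in\F$ and $A\theta\in\M_S(c\sigma^2)$.
\end{definition}

\noindent
With the \textit{common weights} $\ell_\beta=\ell_\phi=\log\max(n,p)$, the condition
\begin{equation}\label{e:sep}
\Delta_\theta\ge c\,\sigma^2\log\max(n,p)/n
\end{equation}
implies $\theta\in\Theta(c)$. The converse holds if $2p_0\le p$ and $2n_0\le n$, since a smaller set can then be completed to a model using columns outside $S$. The weights $\ell_\beta=\log p$, $\ell_\phi=\log n$ give a larger class. If $\theta\in\Theta(c)$, the columns in $S$ are linearly independent, because a redundant column could be swapped out at no cost.

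For a set $R$ of columns and $w\in\mathbb R^n$, define
\[
\kappa_R(w)=\max_{J\subseteq R}\Bigl\{\norm{(P_R-P_{R\setminus J})w}^2-\frac\lambda4\,\ell(J)\Bigr\},\qquad
\psi_R(w)=\min_{r\in V_R}\bigl\{\norm r^2+\kappa_R(w-r)\bigr\}.
\]
Both functions are nonnegative and depend only on $P_Rw$. They are large when a few columns of $R$ explain more of $w$ than noise would. The score of a model $T$ against a model $T'$ is
\begin{equation}\label{e:score}
G(T,T')=\min_{\nu\in\M_T(\lambda)}\bigl\{\norm{P_R^\perp(y-\nu)}^2+2\psi_R(y-\nu)\bigr\},\qquad R=T\cap T',
\end{equation}
with $G(T,T')=\infty$ if $\M_T(\lambda)$ is empty. Let $\hat S_\lambda$ be the model $T$ such that $G(T,T')<G(T',T)$ for all $T'\ne T$. There is at most one such model, and we use the MIQP solution if there is none. The estimator $\hat\theta_\lambda$ is the least squares fit on $\hat S_\lambda$.

\subsection{Some implementation details}

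When $\sigma$ is known we take $\lambda=c\sigma^2$. Otherwise, the MIQP supplies the estimate $\hat\sigma^2=\min_{T\in\F}\RSS_T/(n-p_0-n_0)$. Given $c>8$, we put $q=(c/8)^{1/3}$ and let $\hat\lambda$ be the integer power of $q$ in $[8q\hat\sigma^2,8q^2\hat\sigma^2)$.

The objective in \eqref{e:score} is continuous and exceeds $\norm{y-\nu}^2$ minus a constant. Its minimum over the closed set $\M_T(\lambda)$ is therefore attained, and minimizers can be selected measurably. The procedure involves exhaustive searches, and we make no claim of computational efficiency.

\subsection{Theoretical results}

All limits are taken as $n\to\infty$ and $\ell_*\to\infty$. The design and the numbers $p,p_0,n_0$ may depend on $n$. We begin with what no estimator can do, even if it knows $\sigma$ and $c$.

\begin{proposition}[Necessary separation]\label{p:lower}
Let $1\le p_0\le n/4$ and $n_0\le n/4$.
\begin{enumerate}
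\item Use the common weights. Suppose that $p\ge n$, $\log p_0/\log p\to\alpha$ and $\min(p_0,\sqrt p)\log p=o(n)$, and put $\bar\alpha=\min(\alpha,1/2)$. If $c<4(\sqrt{\bar\alpha}+\sqrt{1-\bar\alpha})^2$, there are designs for which
\[
\inf_{\hat S}\sup_{\theta\in\Theta(c)}\Pb(\hat S\ne S)\to1 .
\]
For $\alpha\ge1/2$ this covers every $c<8$.
\item In the same setting, if $\alpha\ge1/2$ and $8<c\le16$, there are designs for which this minimax risk is at least $p^{1-c/8-o(1)}$.
\item If $\ell_\phi=\log n$, $n_0=n^{1-o(1)}$ and $c<8$, then for any $p$ and $\ell_\beta$ there are designs for which the minimax risk tends to one.
\end{enumerate}
\end{proposition}

\noindent
Part 3 is the sequence model boundary of \citet{butucea2018}, transferred to the outliers. Part 1 needs correlated columns. At $\alpha=1/2$, for instance, the boundary for orthogonal features corresponds to $c\approx5.83$. Next we examine constrained least squares.

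\begin{proposition}[Separation required by the MIQP]\label{p:miqp}
\leavevmode
\begin{enumerate}
\item If $c>6+4\sqrt2$, the MIQP selects $S$ with probability tending to one, uniformly over designs and over $\Theta(c)$.
\item There are designs and parameters that satisfy \eqref{e:sep} with $c=9$ for which the MIQP selects $S$ with probability tending to zero.
\end{enumerate}
\end{proposition}

\noindent
Part 1 is an elementary comparison of residual sums of squares. The same constant appears in a related bound of \citet{pokarowski2015}. Part 2 shows that no sharper analysis of the MIQP can reach $8$. The pairwise estimator does reach it.

\begin{proposition}[Oracle reconstruction]\label{p:bound}
Let $c>8$ and $\lambda=c\sigma^2$. For every design and every $\theta\in\Theta(c)$,
\[
\Pb(\hat S_\lambda\ne S)\le\exp\bigl\{-\bigl(c/8-1-o(1)\bigr)\ell_*\bigr\}.
\]
The term $o(1)$ depends only on $\ell_*$ and $c$, and is uniform for $c$ in compact subsets of $(8,\infty)$.
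\end{proposition}

\noindent
With the common weights and $p\ge n$, the bound is $p^{1-c/8+o(1)}$, which matches Proposition~\ref{p:lower}(2).

The idea of the proof is as follows. A rival $T$ with $\ell(S\setminus T)=L$ is specified by the columns that enter and the columns that leave, and each choice can be made in up to $e^L$ ways. A union bound charges both choices to the separation. We split the displacement from the true mean to the rival mean into a part orthogonal to $V_S$ and a part inside $V_S$. The first has squared length at least $c\sigma^2L$ and pays for the entering columns when $c>8$. The second turns out to pay for the leaving columns. If many rivals with the same entering columns could be reached by short moves inside $V_S$, they would violate their own separation constraints.

\begin{proposition}[Robustly strong oracle property with the optimal constant]\label{p:main}
Fix $c>8$. Let $\hat\theta=\hat\theta_{c\sigma^2}$ if $\sigma$ is known. If $\sigma$ is unknown, let $\hat\theta=\hat\theta_{\hat\lambda}$ and assume that $p_0+n_0\le\gamma n$ for a fixed $\gamma<1$. Then the following hold uniformly over all designs and all $\theta\in\Theta(c)$, and in particular under \eqref{e:sep}.
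\begin{enumerate}
\item Robustly strong oracle property: $\Pb(\hat\theta=\hat\theta_0)\to1$.
\item Asymptotic normality: the total variation distance between the law of $\hat\theta_S$ and $N\bigl(\theta_S,\sigma^2(A_S^TA_S)^{-1}\bigr)$ tends to zero.
\end{enumerate}
For $c<8$, no estimator satisfies the first statement for all designs and dimensions.
\end{proposition}

\section{Final remarks}\label{s:final}

The oracle property of \citet{insolia2020} holds above the constant $8$, and this is the best constant valid for all designs and dimensions. We have not found the best constant for each sparsity regime separately. When $\log p_0/\log p\to\alpha<1/2$, Proposition~\ref{p:lower}(1) gives only $4(\sqrt\alpha+\sqrt{1-\alpha})^2$, and we do not claim that $8$ is necessary there. The exact worst-case constant of the MIQP is also open. Our proofs use Gaussian errors and the true values of $p_0$ and $n_0$. It would be useful to know whether a mixed-integer program of practical size can attain the optimal constant.

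\bigskip
\begin{center}{\Large\bf SUPPLEMENTARY MATERIAL}\end{center}

\section*{Appendix A: Theoretical results}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

By rescaling we take $\sigma=1$, and we write $\mu=A\theta$. A model $T\ne S$ has \textit{type} $(k_\beta,k_\phi)$ if $S\setminus T$ contains $k_\beta$ features and $k_\phi$ cases. We then write
\[
k=k_\beta+k_\phi,\qquad L=\ell(S\setminus T)\ge k\ell_*,\qquad R=S\cap T,\qquad U=S\cup T .
\]
For a given type there are at most $e^L$ sets $U$ and at most $e^{2L}$ models $T$. For fixed $\tau>0$, summing two geometric series gives
\begin{equation}\label{a:types}
\sum_{\text{types}}e^{-\tau L}\le3e^{-\tau\ell_*}\qquad\text{for large }\ell_* .
\end{equation}
For nested subspaces, $V\ominus V'$ is the orthogonal complement of $V'$ in $V$.

\begin{proof}[Proof of Proposition~\ref{p:lower}]
\textit{Parts 1 and 2.} We use a sparse superposition code \citep{joseph2012}, with one large common coordinate added to each block. Let $1\le s\le\min(p_0,\sqrt p)$ be an integer with $\log s/\log p\to a$, and put $m=\lfloor p/(2s)\rfloor$ and $n'=\lfloor n/(4s)\rfloor-1$. Since $n'/\log p\to\infty$, Hoeffding's inequality for random sign vectors gives unit vectors $u_1,\dots,u_m\in\mathbb R^{n'}$ whose pairwise inner products are at most $\eta_n\to0$ in absolute value.

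Form $s$ blocks on disjoint sets of $n'+1$ rows, each with the $m$ columns $(M,u_j^T)^T$. One column per block is active, with coefficient $t$, where $t^2=c\log p/\{2(1-2\eta_n)\}$. The other $p_0-s$ active features are unit vectors on rows of their own, with coefficient $M$. The outliers lie on further rows, where $X$ vanishes, and have shift $M$. All remaining columns of $X$ are zero.

Let $M\to\infty$ with everything else fixed. Then $\norm{P_T^\perp\mu}\to\infty$ unless $T$ contains all the outliers, all the $p_0-s$ extra features, and one column from each block. For such a model, a block in which $u_j$ is replaced by $u_{j'}$ contributes
\[
t^2\Bigl\{M^2+1-\frac{(M^2+u_j^Tu_{j'})^2}{M^2+1}\Bigr\}\longrightarrow2t^2(1-u_j^Tu_{j'})>c\log p
\]
to $\norm{P_T^\perp\mu}^2$. So for large $M$ all $m^s$ choices of active columns belong to $\Theta(c)$.

Under the uniform prior on these choices the blocks are independent. The Bayes rule succeeds with probability $\varrho^s$, where $\varrho$ is the best success probability for identifying $j$ from $N(tu_j,I_{n'})$. We bound $\varrho$ by the usual comparison with pure noise \citep{polyanskiy2010}. If the decision regions have masses $g_j$ under $N(0,I_{n'})$, the Neyman--Pearson lemma and the concavity of $g\mapsto\Phi(t+\Phi^{-1}(g))$ give
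\[
\varrho\le\frac1m\sum_j\Phi\bigl(t+\Phi^{-1}(g_j)\bigr)\le\Phi\bigl(t+\Phi^{-1}(1/m)\bigr).
\]
Thus $\varrho\to0$ if $c<4(1-a)$, and in all cases
\[
s(1-\varrho)\ge p^{\,a-(\sqrt c/2-\sqrt{1-a})_+^2-o(1)} .
\]
The choice $a=\bar\alpha$ gives $\varrho^s\to0$ in Part 1. For Part 2, take $a=1-c/16$ and use $1-\varrho^s\ge\frac12\min\{1,s(1-\varrho)\}$.

\textit{Part 3.} Support the active features on $p_0+n_0$ rows, so that any $p_0$ of these rows form an invertible matrix, and give them coefficient $M$. Set the other features to zero. Place the outliers uniformly at random among the remaining rows, with shift $d=\sqrt{c\log n}$. If $T$ omits an active feature, at least $p_0$ of the first rows are untrimmed, so $\norm{P_T^\perp\mu}\to\infty$ as $M\to\infty$. Otherwise $\norm{P_T^\perp\mu}^2=d^2|S\setminus T|$. Hence $\theta\in\Theta(c)$ for large $M$.

The Bayes rule flags the $n_0$ largest responses among the remaining rows. The smallest outlying response is $d-(1+o_P(1))\sqrt{2\log n}$, and the largest clean one is $(1+o_P(1))\sqrt{2\log n}$. For $c<8$ the rule fails with probability tending to one.
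\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:miqp}]
\textit{Part 1.} Put $L_0=\log\bigl\{\binom{p_0}{k_\beta}\binom{n_0}{k_\phi}\bigr\}\le L$ and fix $\eta>0$. The projections $P_U-P_S$ and $P_U-P_T$ have rank at most $k$, and $\Pb\{\chi^2_k>2(1+\eta)t\}\le e^{O(k)-(1+\eta/2)t}$. We take a union bound over $U$ for the first projection and over $T$ for the second. By \eqref{a:types}, with probability tending to one, all $T\ne S$ satisfy
\[
\norm{(P_U-P_S)\varepsilon}^2\le2(1+\eta)L,\qquad\norm{(P_U-P_T)\varepsilon}^2\le2(1+\eta)(L+L_0).
\]
Moreover, $\RSS_T-\RSS_S=\norm{P_T^\perp\mu+(P_U-P_T)\varepsilon}^2-\norm{(P_U-P_S)\varepsilon}^2$. On the above event, therefore,
\begin{equation}\label{a:rss}
\RSS_T-\RSS_S\ge\Bigl(\sqrt{cL}-\sqrt{2(1+\eta)(L+L_0)}\Bigr)_+^2-2(1+\eta)L .
\end{equation}
The right side is positive for small $\eta$ if $c>(2+\sqrt2)^2=6+4\sqrt2$.

\textit{Part 2.} Let $f^\pm$ and $e_j,u_j^\pm$, for $1\le j\le m$, be distinct coordinate vectors. Add one more row, on which $X$ vanishes. It carries the only outlier, with a shift so large that every model omitting it satisfies the separation inequality. Thus $n=3m+3$. Put $d^2=9\log n$.

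The active features are $x_0=m(f^++f^-)$, with coefficient $a$, and $e_1,\dots,e_m$, each with coefficient $t$, where
\[
a^2=0.4(1+m^{-2})d^2,\qquad t^2=1.2d^2 .
\]
The inactive features are $mf^\pm+u_j^\pm$, so $p=3m+1$. Consider a model that contains the outlier and $k=k_++k_-$ inactive features, where $k_\pm$ counts those of each sign. If it contains $x_0$, then $\norm{P_T^\perp\mu}^2=1.2kd^2$. If not, then
\[
\frac{\norm{P_T^\perp\mu}^2}{d^2}=1.2(k-1)+0.4\sum_\pm\frac{1+m^{-2}}{k_\pm+m^{-2}}\ge k ,
\]
because $j+2(1+m^{-2})/(j+m^{-2})\ge3$ for all integers $j\ge0$. So \eqref{e:sep} holds with $c=9$.

Now replace $x_0$ and $e_i$ by $mf^++u_j^+$ and $mf^-+u_{j'}^-$, and give both new features the coefficient $a$. This shows that
\[
\RSS_T-\RSS_S\le2a^2-2a(u_j^++u_{j'}^-)^T\varepsilon+(t+e_i^T\varepsilon)^2+\chi_1^2,
\]
where the last term does not depend on $i,j,j'$. Choose $j,j'$ to maximize their noise coordinates and $i$ to minimize its own. The right side divided by $\log n$ then converges in probability to
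\[
7.2-4\sqrt{7.2}+(\sqrt{10.8}-\sqrt2)^2<-0.02 .\qedhere
\]
\end{proof}

\medskip
The proof of Proposition~\ref{p:bound} uses two known results. We write $H$ for Shannon entropy and $\MI$ for mutual information. For a process $a$ on $[0,1]$, put $\norm a_*^2=\E\int_0^1\norm{a_t}^2dt$. For a continuous process $N$ in $\mathbb R^n$ and a discrete variable $\Lambda$, let $D(N\mid\Lambda)$ be the expected relative entropy of the conditional law of $N$ with respect to Wiener measure.

\begin{lemma}[F\"ollmer drift]\label{l:drift}
\leavevmode
\begin{enumerate}
\item[(i)] If $D(N\mid\Lambda)<\infty$, there is a process $b^\Lambda$, adapted to the filtration $\sigma(\Lambda,N_s:s\le t)$, such that $N_t-\int_0^tb_s^\Lambda ds$ is a Brownian motion in this filtration and $D(N\mid\Lambda)=\frac12\norm{b^\Lambda}_*^2$.
\item[(ii)] Suppose that $N_t=B_t+\int_0^ta_sds$, where $B$ is a Brownian motion in a filtration in which $\Lambda$ is known at time $0$, $a$ is adapted, and $\norm a_*<\infty$. Then $D(N\mid\Lambda)<\infty$ and $b_t^\Lambda=\E(a_t\mid\Lambda,N_s:s\le t)$.
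\end{enumerate}
\end{lemma}

\noindent
Part (i) is due to \citet{follmer1985}; see \citet[Theorem 2]{lehec2013}. Part (ii) combines \citet[Proposition 1]{lehec2013} with the innovation theorem \citep[Chapter 7]{liptser2001}. Both are applied given each value of $\Lambda$. By (ii) and Pythagoras' theorem, every discrete $C$ with finite entropy satisfies
\begin{equation}\label{a:enlarge}
\tfrac12\norm{b^{(\Lambda,C)}-b^\Lambda}_*^2=D(N\mid\Lambda,C)-D(N\mid\Lambda)=\MI(C;N\mid\Lambda)\le H(C\mid\Lambda).
\end{equation}

\begin{lemma}[Hypercontractivity; \citealp{bobkov2001}]\label{l:hyper}
Let $g$ be standard Gaussian, $f\ge0$ measurable, and $\tilde f(w)=\inf_r\{f(w-r)+\norm r^2/2\}$. For every $a>0$,
\[
\bigl(\E e^{(1+a)\tilde f(g)}\bigr)^{1/(1+a)}\le\bigl(\E e^{af(g)}\bigr)^{1/a}.
\]
\end{lemma}

\noindent
The result for bounded $f$ extends to $f\ge0$ by truncation and monotone convergence.

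\begin{proof}[Proof of Proposition~\ref{p:bound}]
Fix a type, and let $\mathcal E$ be the event that some $T$ of this type has $G(T,S)\le G(S,T)$. If none of these events occurs, then $\hat S_\lambda=S$. By \eqref{a:types}, it suffices to prove that
\begin{equation}\label{a:goal}
x:=-\log\Pb(\mathcal E)\ge(c/8-1)L-o(L).
\end{equation}
Here $O(L)$ is at most $L$ times a constant depending on $c$, and $o(L)$ is at most $L$ times a function of $\ell_*$ and $c$ that vanishes as $\ell_*\to\infty$. In particular $k\log\ell_*$, $\sqrt{\ell_*}$ and $\sqrt{kL}$ are $o(L)$. We may assume that $x\le cL$.

We will round several vectors. Suppose that a random vector $z$ with $\E\norm z^2=O(L)$ lies in a random subspace of dimension at most $k$, taken from a finite list. Let $[z]$ be obtained by rounding its coordinates to integers, in an orthonormal basis fixed for each subspace. Then $\norm{z-[z]}\le\sqrt k$. Comparing the law of $[z]$ with weights proportional to $e^{-\norm\cdot^2/\ell_*}$ gives
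\begin{equation}\label{a:round}
H([z]\mid\text{subspace})\le\frac{\E\norm{[z]}^2}{\ell_*}+k\log\bigl(1+\sqrt{\pi\ell_*}\bigr)=O\Bigl(\frac{L\log\ell_*}{\ell_*}\Bigr).
\end{equation}

\medskip\noindent\textit{Step 1: an exponential moment.}
For a fixed $T$ of the given type, let $P_W=P_U-P_R$, which has rank at most $2k$, and put
\[
F_T(w)=\norm{P_Ww}^2+2\psi_R(w).
\]
Take $a=1-1/\ell_*$, so that $a\ge1/2$ and $ac\ge8$ for large $\ell_*$. The projection $P_R-P_{R\setminus J}$ has rank at most $|J|$. Also, $\sum_je^{-\ell(\{j\})}\le2$, where $j$ runs over the columns of $A$. Hence, for standard Gaussian $g$,
\[
\E e^{a\kappa_R(g)/2}\le\sum_{J\subseteq R}\ell_*^{|J|/2}e^{-\ell(J)}\le e^{2\sqrt{\ell_*}} .
\]
Lemma~\ref{l:hyper} with $f=\kappa_R/2$ has $\tilde f=\psi_R/2$. It gives $\E e^{\vartheta\psi_R(g)}\le e^{6\sqrt{\ell_*}}$, where $\vartheta=1-1/(2\ell_*)$. Since $P_Wg$ and $P_Rg$ are independent,
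\begin{equation}\label{a:mgf}
\log\E e^{\vartheta F_T(g)/2}\le k\log(2\ell_*)+6\sqrt{\ell_*}=o(L).
\end{equation}

\medskip\noindent\textit{Step 2: conditioning on an error.}
Realize $\varepsilon$ as the endpoint $N_1$ of a standard Brownian motion $N$. From now on, all expectations and entropies are computed under $\Pb(\,\cdot\mid\mathcal E)$. The law of $N$ then has relative entropy $x$ with respect to Wiener measure. So for any discrete $\Lambda$,
\begin{equation}\label{a:budget}
D(N\mid\Lambda)=x+\MI(\Lambda;N)\le x+H(\Lambda).
\end{equation}
Let $T$ be the first model, in a fixed order, that witnesses $\mathcal E$. Thus $T,R,U$ and $P_W$ are now random. Let $\nu\in\M_T(c)$ attain $G(T,S)$ and put $w=y-\nu$. Let $r\in V_R$ attain $\psi_R(w)$ and put $\kappa=\kappa_R(w-r)$. The true mean $\mu$ is feasible for $G(S,T)$, and $P_U^\perp w=P_U^\perp\varepsilon$. Therefore
\begin{equation}\label{a:basic}
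\norm{P_Ww}^2+2\norm r^2+2\kappa\le F_T(\varepsilon).
\end{equation}
If $\Lambda$ determines $T$, the variational formula for relative entropy and \eqref{a:mgf} give
\begin{equation}\label{a:dv}
\tfrac\vartheta2\,\E F_T(\varepsilon)\le D(N\mid\Lambda)+o(L).
\end{equation}
Taking $\Lambda=T$ and using $H(T)\le2L$ shows that $\E F_T(\varepsilon)=O(L)$.

Split the displacement as
\[
P_W(\nu-\mu)=P_W\varepsilon-P_Ww=h+v,\qquad h\in V_U\ominus V_S,\quad v\in V_S\ominus V_R .
\]
Both subspaces have dimension at most $k$. By \eqref{a:basic}, the means of $\norm h^2$, $\norm v^2$ and $\norm r^2$ are $O(L)$. Since $h=P_S^\perp\nu$ and $\nu\in\M_T(c)$, we have $\norm h^2\ge cL$. Now define
\[
\Gamma=(U,[h]),\qquad\Lambda=(T,[h],[v]),\qquad\K=D(N\mid\Lambda).
\]
By \eqref{a:budget}, \eqref{a:round} and $H(U)\le L$,
\begin{equation}\label{a:upper}
\K\le x+L+H(T\mid\Gamma)+o(L).
\end{equation}
In particular $\K=O(L)$.

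\medskip\noindent\textit{Step 3: a lower bound on $\K$.}
Write $N_t=B_t+\int_0^tb_sds$ with $b=b^\Lambda$. The Brownian motion $B$ is independent of $\Lambda$, so $\E\norm{P_WB_1}^2\le2k$. Hence
\[
2\K\ge\norm{P_Wb}_*^2+\norm{P_Rb}_*^2\ge\E\norm{P_W\varepsilon}^2+\norm{P_Rb}_*^2-o(L).
\]
By \eqref{a:basic} and \eqref{a:dv}, we also have
\[
2\K\ge\E\norm{P_Ww}^2+2\E(\norm r^2+\kappa)-o(L).
\]
We add these bounds and use $\norm{P_W\varepsilon}^2+\norm{P_Ww}^2\ge(\norm h^2+\norm v^2)/2$. Put $\delta_t=[v]+P_Rb_t\in V_S$. Its two terms are orthogonal, so $\norm\delta_*^2=\E\norm v^2+\norm{P_Rb}_*^2+o(L)=O(L)$. We obtain
\begin{equation}\label{a:lowerK}
\K\ge\tfrac c8L+\tfrac18\norm\delta_*^2+\tfrac12\E(\norm r^2+\kappa)-o(L).
\end{equation}
In view of \eqref{a:upper} and \eqref{a:lowerK}, the claim \eqref{a:goal} follows once we prove
\begin{equation}\label{a:key}
H(T\mid\Gamma)\le\tfrac18\norm\delta_*^2+\tfrac12\E(\norm r^2+\kappa)+o(L).
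\end{equation}
This is the bound on the leaving columns, and it occupies the rest of the proof.

\medskip\noindent\textit{Step 4: a point far from every other model.}
Let $\xi=\nu+P_Rw\in V_T$. Take any $T'\in\F$ and put $J=R\setminus T'\subseteq T\setminus T'$. Since $P_Rw-r\in V_R$ and $V_{R\setminus J}\subseteq V_{T'}$,
\[
\norm{P_{T'}^\perp(P_Rw-r)}^2\le\norm{(P_R-P_{R\setminus J})(w-r)}^2\le\kappa+\tfrac c4\,\ell(T\setminus T').
\]
Now $\nu=(\xi-r)-(P_Rw-r)$ belongs to $\M_T(c)$, so
\[
c\,\ell(T\setminus T')\le2\norm{P_{T'}^\perp(\xi-r)}^2+2\kappa+\tfrac c2\,\ell(T\setminus T').
\]
Because $c>8$, it follows that
\begin{equation}\label{a:far}
\ell(T\setminus T')\le\tfrac12\norm{P_{T'}^\perp(\xi-r)}^2+\tfrac12\kappa\qquad\text{for all }T'\in\F .
\end{equation}

\medskip\noindent\textit{Step 5: an auxiliary observation.}
Consider the process that carries half of the drift $\delta$,
\[
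Z_t=B_t+\tfrac12\int_0^t\delta_sds,
\]
and let $\G_0=\sigma(\Gamma,Z)$. Put $\bar\delta=\int_0^1\delta_tdt$. From $\xi=\mu+h+v+P_R\varepsilon$ we get
\begin{equation}\label{a:xi}
\xi=z+\tfrac12\bar\delta+\zeta,\qquad z=\mu+[h]+P_SZ_1,
\end{equation}
where $\zeta=h-[h]+v-[v]-(P_S-P_R)B_1$. Here $z\in V_U$ is $\G_0$-measurable and $\E\norm\zeta^2=O(k)$. So the vector $\omega=\xi-r-z$ lies in $V_U$ and has $\E\norm\omega^2=O(L)$.

We enlarge $\G_0$ until conditional means stabilize, in the manner of the pinning argument of \citet{montanari2008}. Given $\G_i$, use fresh randomness to draw $T_i$ from the conditional law of $T$ given $\G_i$. Then $S\cup T_i=U$. Define
\[
C_i=S\setminus(T\cup T_i),\qquad\G_{i+1}=\G_i\vee\sigma\bigl(T_i,\,C_i,\,[P_{T_i}^\perp\omega]\bigr).
\]
The rounding takes place in $V_U\ominus V_{T_i}$, which has dimension at most $k$. We have $\MI(T;T_i\mid\G_i)=0$, and $C_i$ has at most $2^k$ values given $T_i$. The chain rule and \eqref{a:round} thus give
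\begin{equation}\label{a:cheap}
\MI(T;\G_{i+1}\mid\G_0)=O\bigl(L\log\ell_*/\sqrt{\ell_*}\bigr)=o(L)\qquad\text{for all }i\le\sqrt{\ell_*}.
\end{equation}
Write $\E_i$ for conditional expectation given $\G_i$. The sequences $\E\norm{\E_i\omega}^2$ and $\norm{\E_i\delta}_*^2$ are nondecreasing and $O(L)$. So for some $i\le\sqrt{\ell_*}$ both increments are $O(L/\sqrt{\ell_*})$, which means that
\begin{equation}\label{a:stable}
\E\norm{\E_{i+1}\omega-\E_i\omega}^2=o(L),\qquad\norm{\E_{i+1}\delta}_*^2=\norm{\E_i\delta}_*^2+o(L).
\end{equation}
Fix this $i$, and write $T'=T_i$ and $C=C_i$.

The set $S\setminus T$ is the union of $C$ and $T'\setminus T$, and together with $U$ it determines $T$. Since $\sum_Je^{-\ell(J)}\le e^2$, where $J$ runs over all sets of columns, any random set $J$ has $H(J)\le\E\ell(J)+2$. Hence
\begin{equation}\label{a:split}
H(T\mid\Gamma)\le H(C\mid\Gamma)+\E\ell(T\setminus T')+2 .
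\end{equation}
Studying the overlap of a set with a posterior copy of itself is an idea that also underlies the proof of the spread lemma by \citet{mossel2022}. We bound the two terms in turn.

\medskip\noindent\textit{Step 6: the columns on which $T$ and $T'$ differ.}
The vector $P_{T'}^\perp\omega$ is within $\sqrt k$ of a $\G_{i+1}$-measurable vector, and $T'$ is $\G_{i+1}$-measurable. So $\E\norm{P_{T'}^\perp(\omega-\E_{i+1}\omega)}^2\le k$. By \eqref{a:stable}, and because $z$ is $\G_i$-measurable,
\begin{equation}\label{a:pin}
\E\norm{P_{T'}^\perp\{\xi-r-\E_i(\xi-r)\}}^2=\E\norm{P_{T'}^\perp(\omega-\E_i\omega)}^2=o(L).
\end{equation}
Next, $T'$ and $T$ have the same conditional law given $\G_i$, and $P_T^\perp\xi=0$. Therefore
\begin{align*}
\E\norm{P_{T'}^\perp\E_i(\xi-r)}^2&=\E\norm{P_T^\perp(\E_i\xi-\xi-\E_ir)}^2\\
&\le\E\norm{\xi-\E_i\xi}^2+\E\norm{\E_ir}^2\\
&\le\tfrac14\bigl(\norm\delta_*^2-\norm{\E_i\delta}_*^2\bigr)+\E\norm r^2+o(L).
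\end{align*}
The second line uses the orthogonality of $\xi-\E_i\xi$ to $\G_i$-measurable vectors. The third uses \eqref{a:xi} and Jensen's inequality. The last expression is $O(L)$, so combining it with \eqref{a:pin} and \eqref{a:far} gives
\begin{equation}\label{a:first}
\E\ell(T\setminus T')\le\tfrac18\bigl(\norm\delta_*^2-\norm{\E_i\delta}_*^2\bigr)+\tfrac12\E(\norm r^2+\kappa)+o(L).
\end{equation}

\medskip\noindent\textit{Step 7: the columns that both models omit.}
The set $C$ is $\G_{i+1}$-measurable and has at most $2^k$ values given $T$. By \eqref{a:cheap},
\[
H(C\mid\G_0)\le\MI(T;\G_{i+1}\mid\G_0)+k\log2=o(L).
\]
It follows that
\[
H(C\mid\Gamma)=\MI(C;Z\mid\Gamma)+H(C\mid\G_0)\le D(Z\mid\Gamma,C)+o(L).
\]
Let $b'=b^{(\Lambda,C)}$ be the drift of $N$ given $(\Lambda,C)$, and let $B'_t=N_t-\int_0^tb'_sds$. By \eqref{a:enlarge}, $\norm{b'-b}_*^2\le2k\log2$. In the filtration $\sigma(\Lambda,C,N_s:s\le t)$, the process $B'$ is a Brownian motion, $(\Gamma,C)$ is known at time $0$, and
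\[
Z_t=B'_t+\int_0^t\bigl(\tfrac12\delta_s+b'_s-b_s\bigr)ds
\]
has an adapted drift. We apply Lemma~\ref{l:drift} to $Z$, noting that $\sigma(\Gamma,C,Z_s:s\le t)\subseteq\G_{i+1}$. This yields
\[
D(Z\mid\Gamma,C)\le\tfrac12\bigl(\tfrac12\norm{\E_{i+1}\delta}_*+\norm{b'-b}_*\bigr)^2 .
\]
By \eqref{a:stable}, we conclude that
\begin{equation}\label{a:second}
H(C\mid\Gamma)\le\tfrac18\norm{\E_i\delta}_*^2+o(L).
\end{equation}

When \eqref{a:first} and \eqref{a:second} are substituted in \eqref{a:split}, the terms $\norm{\E_i\delta}_*^2$ cancel. This proves \eqref{a:key}, and hence \eqref{a:goal}. All the estimates are uniform for $c$ in compact subsets of $(8,\infty)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:main}]
For known $\sigma$, Part 1 follows from Proposition~\ref{p:bound}. For unknown $\sigma$, we first show that $\hat\sigma^2\to1$ in probability, uniformly over designs and over $\Theta(c)$.

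Since $c>8$, every small $\eta>0$ satisfies $\sqrt c>\sqrt{2(1+\eta)}\,(1+\sqrt{1+\eta})$. We work on the event on which \eqref{a:rss} holds. If $L\ge\eta n$, then for large $\ell_*$,
\[
L_0\le\log\binom nk\le k\log\frac{eL}{\eta k}\le\eta L,
\]
because $L/k\ge\ell_*$. In this case \eqref{a:rss} gives $\RSS_T>\RSS_S$. If $L<\eta n$, it gives $\RSS_T\ge\RSS_S-2(1+\eta)\eta n$. Since $\eta$ is arbitrary, $\min_T\RSS_T=\RSS_S-o_P(n)$. Moreover, $\RSS_S$ is chi-squared with $n-p_0-n_0\ge(1-\gamma)n$ degrees of freedom. So $\hat\sigma^2\to1$.

With probability tending to one, $\hat\lambda$ therefore lies in $[8q^{1/2},8q^{5/2}]\subset(8,c)$. This interval contains at most three integer powers $\lambda$ of $q$, and $\Theta(c)\subseteq\Theta(\lambda)$ for each of them. Proposition~\ref{p:bound} and a union bound over these values prove Part 1.

Part 2 follows because the oracle coefficients on $S$ have exactly the stated Gaussian law. The final assertion follows from Proposition~\ref{p:lower}(1), for example with $p=n$ and $p_0=\lfloor\sqrt n\rfloor$, since the support of $\hat\theta_0$ is almost surely $S$.
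\end{proof}

\end{document}
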